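# Quantized Gap Exponents for Autonomous Eigenvector Flows with Limited Storage: Sharp Local Rates for Two-Cluster Spectra

Claude

*Autonomous unpublished manuscript*

In this article, we study how fast an autonomous flow can converge locally to the eigenvectors of the $k$ smallest eigenvalues, assumed simple, of a real symmetric matrix. The flow stores $k+p$ vectors, combines them smoothly with their images by the matrix, and is integrated by an explicit Runge-Kutta scheme with a constant step. Let $\delta\le\gamma$ be the extreme distances from the wanted eigenvalues to the rest of the spectrum, which is only known to lie in an interval of length $L\ge\gamma$. Gradient and triangular flows need of order $L/\delta$ steps per digit. When $p<k$ and the wanted eigenvalues form two clusters, at distances of order $\delta$ and $\gamma$, we prove that the best possible order, for fixed $k$ and a fixed scheme, is
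$$\max\{\sqrt{L/\delta},\ L/(\delta^\alpha\gamma^{1-\alpha})\}.$$
The exponent $\alpha$ is explicit. It equals $1$, $1/2$, or a term of the sequence $0,\ 1/4,\ 1/3,\ 3/8,\ 2/5,\dots$ With $p=0$ and one small gap, $\alpha=1/\min(k,4)$. For $p=0$, the lower bound with exponent $1/4$ needs no cluster assumption.

*Keywords: diagonalization; triangular flows; lower bounds; Newton polygons; Hurwitz polynomials*

## I. INTRODUCTION

The invariant subspace associated with the $k$ smallest eigenvalues of a symmetric matrix $B$ can be computed by a gradient flow on the Stiefel manifold (see [1] for instance). Alouges and Audouze [2] studied a triangular variant which gives the eigenvectors themselves. For both flows, the subspace converges like $e^{-\delta t}$, where $\delta=\lambda_{k+1}-\lambda_k$ (see [1] and [2, Theorem 4.1]). An explicit scheme needs a time step of order $1/L$, where $L$ is the width of the spectrum, so that each digit costs of order $L/\delta$ steps. The effect is visible in [2, Table I], where the number of steps is multiplied by 15 or more when $k$ cuts through a cluster. The local rates proved for the triangular iterations of [3] are also proportional to the gaps.

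With at least $k$ additional vectors, momentum methods [4–6] reduce the cost to $\sqrt{L/\delta}$. Lower bounds of this order are known for methods based on matrix-vector products [7] and for stationary multistep methods on quadratic functions [8]. For one-step methods with a constant scalar step, the order $L/\delta$ is optimal (see [9]). These results do not determine what a flow can achieve with fewer vectors if it may mix its columns. Nonsymmetric perturbations are known to accelerate gradient dynamics [10–12], but the optimal perturbations of [10, 11] are built from the full Hessian, which is not available here.

We take the viewpoint of optimizing over all autonomous flows that use the same information as the triangular flow and carry $p$ auxiliary vectors. For simple wanted eigenvalues grouped in two clusters, and for a constant time step, we determine the best local rate up to a constant factor. The eigenvectors far from the unwanted spectrum can accelerate those close to it, and the exponent of $\delta$ can fall below $1/2$. However, it falls by jumps, and for $p=0$ it stops at $1/4$. The main contribution is this family of exponents below $1/2$, with the matching lower bounds.

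Section II describes the class of flows and states the results. The lower bounds are proved in Section III, and flows that attain them are built in Section IV. Examples are given in Section V. We only treat the linear eigenvalue problem.

## II. FLOWS WITH LIMITED STORAGE

### A. The Class of Flows

We fix $\lambda_1<\dots<\lambda_{k+1}$ and $L>0$, and we define the gaps
$$g_i=\lambda_{k+1}-\lambda_{k+1-i}\quad(1\le i\le k),\qquad \delta=g_1,\qquad\gamma=g_k .$$
We always assume $\gamma\le L$. Let $\mathcal B$ be the set of real symmetric matrices, of any size $n$, whose $k+1$ smallest eigenvalues are $\lambda_1,\dots,\lambda_{k+1}$ and whose other eigenvalues lie in $[\lambda_{k+1},\lambda_{k+1}+L]$. For $B\in\mathcal B$, we denote by $U=(u_1,\dots,u_k)$ the first $k$ unit eigenvectors.

Let $N=k+p$. The unknown is $Z=(V,W)\in\mathbb R^{n\times N}$, where $V^tV=I_k$ and $W$ contains the $p$ auxiliary vectors. We consider the flows
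$$\frac{dZ}{dt}=-BZ\,C(\Gamma)+Z\,E(\Gamma),\qquad \Gamma=(Z^tZ,\ Z^tBZ,\ Z^tB^2Z),\tag{1}$$
which preserve the constraint on $V$ and have $Z_*=(U,0)$ as an equilibrium for every $B\in\mathcal B$. The value $\Gamma_*$ of $\Gamma$ at $Z_*$ does not depend on $B$. The coefficients $C$ and $E$ are $C^1$ functions near $\Gamma_*$, with values in $\mathbb R^{N\times N}$, and they may be designed with full knowledge of $\lambda_1,\dots,\lambda_{k+1}$ and $L$. We write $C_*=C(\Gamma_*)$ and $E_*=E(\Gamma_*)$. The $L^2$ gradient flow and the triangular flow of [2] have $p=0$ and $C=I$.

Let $u$ be a unit eigenvector for an eigenvalue $\lambda_{k+1}+x$, with $0\le x\le L$, and let $y$ be a row vector. The perturbation $Z_*+uy$ changes $\Gamma$ only at second order, so that the linearized flow reads
$$\frac{dy}{dt}=-yM(x),\qquad M(x)=(\lambda_{k+1}+x)C_*-E_* .\tag{2}$$
Multiplying the equilibrium equation by $u_i^t$ shows that the $i$-th row of $\lambda_iC_*-E_*$ vanishes. Therefore
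$$\det M(-g_i)=0,\qquad 1\le i\le k.\tag{3}$$

We fix an explicit consistent Runge-Kutta scheme, with stability polynomial $\Phi(z)=1+z+O(z^2)$. A step of length $h$ multiplies $y$ by $\Phi(-hM(x))$. Orthonormalizing $V$ after the step does not change this linearization. We define the *rate* by
$$r=1-\max_{0\le x\le L}\operatorname{spr}\Phi(-hM(x)),\tag{4}$$
where $\operatorname{spr}$ is the spectral radius.

To see the meaning of (4), suppose that for each $B\in\mathcal B$ the iterates started near $Z_*$ satisfy
$$\|(I-UU^t)Z^j\|\le K\theta^j\|Z^0-Z_*\|.$$
Differentiating at $Z_*$ gives $\theta\ge1-r$. Thus, when $r>0$ is small, at least of order $1/r$ steps per digit are needed, even if only the subspace is wanted.

We denote by $r_p$ the supremum of (4) over all flows (1) and all $h>0$. For the two flows of [2] mentioned above, $M(x)$ has eigenvalues $g_i+x$, and the best step gives a rate of order $\delta/L$.

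### B. Main Results

For integers $d$ and $q\ge0$, we set
$$\alpha(d,q)=\begin{cases}0& \text{if } d\le0,\\[1mm] \dfrac{\nu}{2\nu+2},\quad \nu=\left\lceil\dfrac{2d}{q-d}\right\rceil,&\text{if } 0<d<q,\\[3mm] 1/2&\text{if }0<d=q,\\ 1&\text{if }d>q.\end{cases}\tag{5}$$

**Theorem 2.1.** *There is a constant $K$, depending only on $k$, $p$ and $\Phi$, such that $r_p\le K\sqrt{\delta/L}$. If $p<k$, then also, for every $m\in\{1,\dots,k\}$,*
$$r_p\le K\,\frac{g_m^{\alpha}\,\gamma^{1-\alpha}}{L},\qquad\alpha=\alpha(m-p,k-m).\tag{6}$$
*In particular, $r_0\le K\delta^{1/4}\gamma^{3/4}/L$.*

These bounds are sharp when the gaps have two scales.

**Theorem 2.2.** *Let $p<k$, $1\le m\le k$ and $\omega\ge1$. Assume that $g_i\le\omega\delta$ for $i\le m$ and $g_i\ge\gamma/\omega$ for $i>m$. Then*
$$r_p\asymp\min\left\{\sqrt{\frac\delta L},\ \frac{\delta^\alpha\gamma^{1-\alpha}}L\right\},\qquad\alpha=\alpha(m-p,k-m),\tag{7}$$
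*with constants depending only on $k$, $p$, $\Phi$ and $\omega$. This order is attained by a flow whose orthonormalized Runge-Kutta iterates converge locally to $(U,0)$ itself, at a rate of the same order.*

The second term in (7) is the smaller one as soon as $L\ge\gamma^2/\delta$, which is the situation of a fine discretization.

**Remark 2.1.** Theorem 2.1 only uses (2) and (3). It therefore covers flows that leave the Stiefel manifold and, taking $\Phi(z)=1+z$, stationary iterations of the same form as (1). It does not cover variable steps, such as Chebyshev or adaptive steps, or line searches that are not differentiable at $Z_*$.

In Sections III and IV, we rescale $B$ so that $L=1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $k$, $p$, $\Phi$ and $\omega$.

## III. LOWER BOUNDS

The proof of Theorem 2.1 follows the curve $\det(\sigma I+hM(x))=0$ across all scales. It uses the classical root locus observation that three or more equally spaced branches cannot all point into the left half-plane [13]. Valuations of plane curves have been used for other eigenvalue inequalities by Speyer [14].

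### A. Orders of Magnitude

We call a triple $(r,g,P)$ *admissible* if $0<r<1$, $0<g_1<\dots<g_k\le1$, and $P(\sigma,x)=\sum c_{il}\sigma^ix^l$ is a real polynomial of total degree $N$ such that $c_{0N}=1$, $c_{N0}\ne0$, $P(0,-g_i)=0$ for all $i$, and
$$P(\sigma,x)=0,\quad \sigma\in\mathbb C,\quad x\in[0,1]\quad\Longrightarrow\quad|\Phi(\sigma)|\le1-r.\tag{8}$$

A flow of rate $2r>0$ provides such a triple. Indeed, consider
$$\det(\sigma I+hM(x))+\varepsilon x^p\prod_{i=1}^k(x+g_i).$$
This polynomial is monic in $\sigma$ and vanishes at the points $(0,-g_i)$ by (3). For small $\varepsilon\neq0$, it satisfies (8) by continuity of the roots, and its coefficient of $x^N$ is nonzero. We divide by that coefficient.

It is thus enough to bound the ratios $r/\sqrt{g_1}$ and $r/(g_m^\alpha g_k^{1-\alpha})$ on admissible triples. We use three standard facts [15, 16]:

- A set defined by polynomial inequalities and quantifiers is semialgebraic.
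- A semialgebraic family of nonempty sets has a semialgebraic section.
- A semialgebraic function $f(T)$ either vanishes for all large $T$, or satisfies $f(T)\sim\hat f\,T^{\operatorname{ord}f}$ as $T\to+\infty$, with $\hat f\neq0$ and $\operatorname{ord}f\in\mathbb Q$.

The admissible set is semialgebraic, and so are the ratios, since $\alpha$ is rational. If a ratio were unbounded, there would be a semialgebraic family of admissible triples, indexed by $T\ge1$, along which it exceeds $T$. We therefore fix any semialgebraic family of admissible triples and set
$$\rho=\operatorname{ord}r\le0,\qquad \mu=\operatorname{ord}g_m,\qquad\chi=\operatorname{ord}g_k,\qquad \mu\le\chi\le0 .$$
We have to prove that
$$2\rho\le\operatorname{ord}g_1,\tag{9a}$$
$$\rho\le\alpha\mu+(1-\alpha)\chi\qquad\text{if }p<k.\tag{9b}$$

Omitting the coefficients that vanish for large $T$, let
$$H(\tau,\xi)=\max_{i,l}\,(\operatorname{ord}c_{il}+i\tau+l\xi).\tag{10}$$
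For fixed $\tau$, this is a convex piecewise affine function of $\xi$. Its slopes are integers, it is constant near $-\infty$, and it equals $N\xi$ near $+\infty$. Hence there are unique numbers $\xi_1(\tau)\ge\dots\ge\xi_N(\tau)$ such that
$$H(\tau,\xi)=\sum_{j=1}^N\max(\xi,\xi_j(\tau)).$$
They describe the sizes of the roots $x$ when $\sigma$ has size $T^\tau$. We put $S_0=0$ and
$$S_j(\tau)=\xi_1(\tau)+\dots+\xi_j(\tau)=\min_\xi\,\bigl(H(\tau,\xi)-(N-j)\xi\bigr).$$
As a partial minimum of a convex polyhedral function, $S_j$ is convex and piecewise affine, with finitely many pieces. Each $\xi_j$ is therefore continuous and piecewise affine. We call $\tau$ *regular* if it is not a breakpoint of any $S_j$.

For $\tau$ near $-\infty$, only the terms with $i=0$ matter in (10), because $c_{0N}=1$ and, by (8), $c_{00}\neq0$. Now $P(0,x)$ is divisible by $\prod(x+g_i)$. The function (10) is additive under products of polynomials, since leading parts multiply. Thus the $\xi_j$ are constant near $-\infty$, and their values there include $\operatorname{ord}g_1,\dots,\operatorname{ord}g_k$, with multiplicities.

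For $\tau$ near $+\infty$, only the terms with $i+l=N$ matter, because $c_{N0}c_{0N}\ne0$. Each $\xi_j(\tau)-\tau$ is then constant. By convexity, we obtain at all regular points
$$0\le S_j'\le j.\tag{11}$$

### B. The Admissible Slopes

The following lemma is the origin of the discrete exponents.

**Lemma 3.1.** *Suppose that $\xi_j$ is affine and negative on an open interval $I$.*

*(i) If $I\subset(-\infty,\rho)$ or $I\subset(0,+\infty)$, its slope is zero.*

*(ii) If $I\subset(\rho,0)$, its slope is either nonpositive or one of the numbers $2,\ 1,\ \frac23,\ \frac24,\ \frac25,\dots$*

**Proof.** Assume that the slope is not zero. Two of the affine forms in (10) agree either on the whole graph of $\xi_j$ over $I$, or on at most one of its points. We choose a point $(\tau,\xi)$ of the graph that avoids these finitely many points.

Let $\mathcal E$ be the set of pairs $(i,l)$ that attain the maximum there. It has at least two elements, since $H(\tau,\cdot)$ has a corner at $\xi$, and $i+l\xi_j'$ is constant on it. The slope is thus a rational number $a/b$, written in lowest terms. Moreover, the indices $i$ of the elements of $\mathcal E$ are distinct and congruent modulo $a$.

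As $T\to+\infty$, we have
$$T^{-H(\tau,\xi)}P(T^\tau s,T^\xi)\longrightarrow P_0(s)=\sum_{(i,l)\in\mathcal E}\hat c_{il}\,s^i ,$$
locally uniformly in $s\in\mathbb C$. The polynomial $P_0$ has a nonzero root $s_0$, and its set of roots is invariant under the rotation of angle $2\pi/|a|$. By Hurwitz's theorem, $P(\cdot,T^\xi)$ has a root $\sigma=T^\tau(s_0+o(1))$. Since $T^\xi\in[0,1]$, this root must satisfy $|\Phi(\sigma)|\le1-r$.

If $\tau<\rho$, then $\sigma=o(r)$ and $|\Phi(\sigma)|\ge1-o(r)$. If $\tau>0$, then $|\Phi(\sigma)|\to\infty$. Both are impossible, which proves (i).

If $\tau<0$ and $|a|\ge3$, we can choose $s_0$ with $\operatorname{Re}s_0>0$. Then
$$|\Phi(\sigma)|\ge1+T^\tau(\operatorname{Re}s_0+o(1))>1,$$
which is again impossible. Hence $|a|\le2$, which proves (ii). ∎

By (i), a function $\xi_j$ that is negative near $-\infty$ keeps its value up to $\tau=\rho$. Also, if $\xi_j(0)$ were negative, $\xi_j$ would be constant on $[0,+\infty)$, whereas it tends to $+\infty$. Consequently,
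$$\xi_{N+1-i}(\rho)\le\operatorname{ord}g_i\quad\text{if }\operatorname{ord}g_i<0,\qquad\qquad \xi_j(0)\ge0\quad\text{for all }j.\tag{12}$$

The next lemma says that each $\xi_j$ below the diagonal uses up two units of the total slope $N$.

**Lemma 3.2.** *If $\tau\in(\rho,0)$ is regular and $\xi_j(\tau)<\tau$, then $S_{j-1}'(\tau)\le2(j-1)-N$.*

**Proof.** We use downward induction on $j$. By (12), the graph of $\xi_j$ meets the diagonal in $(\tau,0]$. Before the first meeting, there is a regular $\tau'>\tau$ with $\xi_j(\tau')<\tau'<0$ and $\xi_j'(\tau')>1$. Lemma 3.1 gives $\xi_j'(\tau')=2$.

We also have $S_j'(\tau')\le2j-N$. For $j=N$ this is (11). For $j<N$ it is the induction hypothesis, since $\xi_{j+1}(\tau')<\tau'$. By convexity,
$$S_{j-1}'(\tau)\le S_{j-1}'(\tau')=S_j'(\tau')-2\le2(j-1)-N.\qquad∎$$

We can now prove the lower bounds.

**Proof (Theorem 2.1).** Inequality (9a) is trivial if $\operatorname{ord}g_1=0$. Otherwise, it follows from (12), because $\min(\xi_N,0)$ has slope at most $2$ on $[\rho,0]$.

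For (9b), put $d=m-p$ and $q=k-m$. When $d\le0$, the claim is $\rho\le\chi$, which is also the claim for $m=k$. We may thus assume $d\ge1$. We may also assume $\mu<\rho$, since (9b) is clear otherwise.

By (12), $\xi_{p+q+1}(\rho)\le\mu<\rho$. Let $\tau_1\in(\rho,0]$ be the first point after $\rho$ where $\xi_{p+q+1}(\tau_1)=\tau_1$. Up to that point the slope is at most $2$, so that
$$\tau_1-\rho\ge\rho-\mu.\tag{13}$$
At the regular points of $(\rho,\tau_1)$, Lemma 3.2 and (11) give
$$0\le S_{p+q}'\le 2(p+q)-N=q-d.\tag{14}$$
If $d>q$, this is a contradiction. In that case $\rho\le\mu$, which is (9b) with $\alpha=1$.

Let now $d\le q$, so that $\alpha\le1/2$. If $\chi=0$, then (9a) gives $\rho\le\mu/2\le\alpha\mu$, as required. We assume $\chi<0$. Then $\xi_j(\rho)\le\chi$ for all $j>p$, by (12).

For a regular $\tau\in(\rho,\tau_1)$, let $j(\tau)$ be the smallest $j\in\{p+1,\dots,p+q\}$ such that
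$$S_j'(\tau)\le(j-p)\,\frac{q-d}{q}.$$
This index exists by (14), and it is nondecreasing in $\tau$ because the $S_j$ are convex. For $j=j(\tau)$, we have
$$S_{j-1}'(\tau)\ge(j-1-p)\frac{q-d}{q},$$
by minimality if $j>p+1$, and because $S_p'\ge0$ if $j=p+1$. Subtracting gives $\xi_{j(\tau)}'(\tau)\le(q-d)/q$.

Wherever $\xi_{j(\tau)}(\tau)<0$, Lemma 3.1 improves this bound to
$$\xi_{j(\tau)}'(\tau)\le\beta,\qquad \beta=\frac{2}{\lceil 2q/(q-d)\rceil}=\frac2{\nu+2}\ \text{ if }d<q,\qquad\beta=0\ \text{ if }d=q .$$

Consider $\zeta(\tau)=\min(0,\xi_{j(\tau)}(\tau))$. This function is piecewise affine with slopes at most $\beta$. Its jumps are downward, since $j(\tau)$ is nondecreasing and the $\xi_j$ are ordered. At the endpoints,
$$\zeta(\rho+)\le\chi,\qquad \zeta(\tau_1-)\ge\min(0,\xi_{p+q+1}(\tau_1))=\tau_1.$$
Therefore $\tau_1\le\chi+\beta(\tau_1-\rho)$. Together with (13), this yields
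$$(1-\beta)(\rho-\mu)\le(1-\beta)(\tau_1-\rho)\le\chi-\rho .$$
This is (9b), because $(1-\beta)/(2-\beta)=\alpha(d,q)$.

Finally, the last assertion of the theorem follows from $\alpha(1,k-1)=1/\min(k,4)$ and $\delta\le\gamma$. ∎

### C. Flows That Decrease the Energy

The triangular flow decreases the energy $\frac12\operatorname{tr}(V^tBV)$ [2, Proposition 4.1]. Without auxiliary vectors, this property has to be given up in order to go below the exponent $1/2$.

**Proposition 3.1.** *Let $p=0$. If the energy is nonincreasing along a flow (1) near $U$, its rate satisfies $r\lesssim\sqrt{\delta\gamma}/L$.*

**Proof.** We take $L=1$, absorb $h$ into the coefficients, and assume $r>0$. The equilibrium equation gives $M(x)=(G+xI)C_*$, with $G=\operatorname{diag}(g_k,\dots,g_1)$. By (4), the eigenvalues $s$ of $M(x)$ satisfy $r\lesssim|s|\lesssim1$.

Let $R=(I-VV^t)BV$. Since the flow preserves the constraint, the derivative of the energy is $-\operatorname{tr}(R^tRC)$. For $V=U+\varepsilon u_{k+1}y+O(\varepsilon^2)$, we have $R=\varepsilon u_{k+1}yG+O(\varepsilon^2)$. It follows that $C_*+C_*^t\ge0$.

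A $k\times k$ matrix $Y$ with nonnegative Hermitian part satisfies $\|Y\|\le2k\operatorname{spr}Y$. Indeed, in its Schur form,
$$|Y_{ij}|^2\le4\operatorname{Re}Y_{ii}\operatorname{Re}Y_{jj}\qquad(i<j).$$
Applied to $(G+I)^{1/2}C_*(G+I)^{1/2}$, this gives $\|C_*\|\lesssim1$. Applied to $Y=G^{-1/2}C_*^{-1}G^{-1/2}$, it gives $\|Y\|\lesssim1/r$. The last column of $Y$ has norm at least $(\delta\gamma)^{-1/2}/\|C_*\|$, and the result follows. ∎

## IV. OPTIMAL FLOWS

### A. Form of the Flow

We choose distinct auxiliary numbers $g_{k+1},\dots,g_N$ in $(1,2]$ and set
$$G=\operatorname{diag}(g_k,\dots,g_1,g_{k+1},\dots,g_N),\qquad\Lambda=\lambda_{k+1}I-G .$$
The first $k$ diagonal entries of $\Lambda$ are $\lambda_1,\dots,\lambda_k$. For a constant real matrix $C$, we consider
$$\frac{dZ}{dt}=-(I-VV^t)(BZ-Z\Lambda)\,C-(V\Omega,\ VV^tW),\tag{15}$$
where $\Omega_{ii}=0$ and $\Omega_{ij}=(BV_i,V_j)/(\lambda_i-\lambda_j)$ for $i\ne j$. This flow has the form (1) and vanishes at $Z_*$. It preserves the constraint because $\Omega$ is skew-symmetric. The triangular flow is recovered by taking $p=0$, $C=I$, and replacing $\lambda_i-\lambda_j$ by its sign.

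The tangent space at $Z_*$ is spanned by two kinds of perturbations.

- For $(US,UY)$ with $S$ skew-symmetric, the first term of (15) vanishes at first order, and $\Omega=S$ at first order. The linearized vector field is minus the identity.
- For the perturbations $uy$ of Section II, we obtain (2) with $M(x)=(G+xI)C$.

We say that a list of positive numbers, forming a diagonal matrix $G$, *admits the rate* $r$ if there is a real matrix $C$ such that
$$\operatorname{Re}s\gtrsim r+|s|^2\quad\text{for all eigenvalues } s\text{ of }(G+xI)C\text{ and all }x\in[0,1].\tag{16}$$
This property passes to smaller values of $r$. It also passes to disjoint unions of lists, by taking $C$ block diagonal. A single number $g\le2$ admits the rate $g$, with $C=1$.

Suppose that the full list admits a rate $r\le1$. Then (16) implies $|s|\lesssim1$, and the inequality in (16) also holds for $s=1$. For $|hs|\le1$, we have
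$$|\Phi(-hs)|\le1-h\operatorname{Re}s+K_\Phi h^2|s|^2.$$
A sufficiently small $h\asymp1$ therefore gives $|\Phi(-hs)|\le1-cr$, with $c\gtrsim1$, for all eigenvalues on the tangent space. Hence $r_p\gtrsim r$, and the orthonormalized iterates started close enough to $Z_*$ converge to it like $O((1-cr/2)^j)$.

It remains to find $C$. We first choose a characteristic polynomial and then realize it by a matrix.

### B. Two Lemmas on Polynomials

Determinantal representations of plane curves go back to Dixon [17]; see also [18]. We need the following elementary real version.

**Lemma 4.1.** *Let $G=\operatorname{diag}(g_1,\dots,g_\kappa)$ have distinct real entries. Let $a_0(x)=\prod_i(x+g_i)$, and let $a_1,\dots,a_\kappa$ be real polynomials with $\deg a_j\le\kappa-j$. Then there is a real matrix $D$ such that*
$$\det(G+xI+\sigma D)=\sum_{j=0}^\kappa a_j(x)\sigma^j .$$

**Proof.** We impose $D_{i,i+1}=1$ and $D_{il}=0$ for $l>i+1$. The permutations that contribute to the determinant are then products of cycles on intervals of consecutive indices. For $j\ge1$, the coefficient of $\sigma^j$ is
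$$(-1)^{j-1}\sum_{i=1}^{\kappa-j+1}D_{i+j-1,i}\,\pi_{ij}(x)+Q_j(x),\qquad\pi_{ij}(x)=\prod_{l\notin[i,i+j-1]}(x+g_l).$$
Here $Q_j$ has degree at most $\kappa-j$ and involves only the entries $D_{il}$ with $i-l<j-1$.

The value $\pi_{ij}(-g_l)$ vanishes for $l<i$ and does not vanish for $l=i$. For fixed $j$, the $\pi_{ij}$ thus form a basis of the polynomials of degree at most $\kappa-j$. We can solve for the diagonals of $D$ successively, for $j=1,\dots,\kappa$. ∎

If $a_\kappa\ne0$, then $D$ is invertible. With $C=D^{-1}$, the eigenvalues of $(G+xI)C$ are the numbers $-\sigma$, where $\sigma$ runs over the roots of $\sum a_j(x)\sigma^j$.

To locate these roots, we use a known criterion ([19]; see [20] for the best constant). *If a polynomial $\sum_{j=0}^\kappa f_j\sigma^j$ has positive coefficients and*
$$f_jf_{j+1}\ge5f_{j-1}f_{j+2},\qquad1\le j\le\kappa-2,\tag{17}$$
*then all its roots have negative real parts.*

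**Lemma 4.2.** *Let $K\ge1$ and $r>0$. Let $a_0,\dots,a_\kappa$ be positive numbers whose ratios $b_j=a_{j-1}/a_j$ satisfy*
$$r/K\le b_j\le K\quad(1\le j\le\kappa),\qquad b_j\le Kb_{j+2}\quad(1\le j\le\kappa-2).\tag{18}$$
*Put $f_j=(100K)^{-j^2/4}a_j$. Then the roots of $f(\sigma)=\sum f_j\sigma^j$ satisfy*
$$-\operatorname{Re}\sigma\ge c\,(r+|\sigma|^2),$$
*where $c>0$ depends only on $K$ and $\kappa$.*

**Proof.** We have
$$\frac{f_jf_{j+1}}{f_{j-1}f_{j+2}}=100K\,\frac{b_{j+2}}{b_j}\ge100.$$
Condition (17) therefore survives relative changes of at most $1/2$ in the coefficients. It is also invariant under reversal of their order.

By (18), for $i>j$, both $r^{i-j}f_i/f_j$ and $f_j/f_i$ are bounded in terms of $K$ and $\kappa$. Let $f^*(z)=z^\kappa f(1/z)$. The binomial formula shows that the coefficients of $f(\sigma-\varepsilon r)$ and $f^*(z-\varepsilon)$ differ from those of $f$ and $f^*$ by a relative error $O(\varepsilon)$.

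For a small $\varepsilon>0$ depending only on $K$ and $\kappa$, the criterion applies to both polynomials. Every root of $f$ then satisfies $\operatorname{Re}\sigma<-\varepsilon r$ and $\operatorname{Re}(1/\sigma)<-\varepsilon$. This is the claim with $c=\varepsilon/2$. ∎

### C. Elementary Blocks

In the next statement, $\delta$ and $\gamma$ denote any numbers with $0<\delta\le\gamma\le1$.

**Proposition 4.1.** *Let $d\ge1$, $e\in\{0,1,2\}$ and $\kappa=2d+e\le N$. Consider $\kappa$ distinct numbers $g_i$, of which $d$ are $\asymp\delta$ and the other $d+e$ are $\asymp\gamma$. This list admits the rate*
$$r=\min\{\sqrt\delta,\ \delta^{d/\kappa}\gamma^{1-d/\kappa}\}.$$

**Proof.** Let $X=r^2/\delta$ and $\eta=\gamma^{d+e}/(r^eX^d)$. We have $\sqrt{\delta\gamma}\le r\le\min(\sqrt\delta,\gamma)$ and $r^\kappa\le\delta^d\gamma^{d+e}$. Hence
$$\delta\le r\le\gamma\le X\le1,\qquad\eta\ge1 .$$
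All estimates below are uniform in $x\in[0,1]$.

We put
$$a_0=\prod_i(x+g_i)\asymp(x+\delta)^d(x+\gamma)^{d+e},\qquad \psi=(x+\delta)(x+X).$$
The polynomials $a_j$ with $\max(e,1)\le j\le\kappa$ are defined by
$$a_{e+2i}=\eta\,\psi^{d-i},\qquad a_{e+2i+1}=\eta\,(x+r)\,\psi^{d-i-1}.\tag{19}$$
If $e=0$, then $X=\gamma$ and $\eta=1$, so that (19) also holds for $a_0$ up to constants. If $e=2$, we pick one of the numbers $g\asymp\gamma$ of the list and set
$$a_1=ra_2+\frac{a_0}{x+g}.\tag{20}$$
In all cases, $a_j$ is a polynomial of degree at most $\kappa-j$, positive on $[0,1]$, and $a_\kappa=\eta$.

We now check (18). For $j>e$, the ratios $b_j$ alternate, up to constants, between $\psi/(x+r)$ and $x+r$. Since $\delta X=r^2$ and $\delta\le r$,
$$x+r\le\frac{\psi}{x+r}\le x+X\le2 .$$
It is therefore enough to show that
$$r\lesssim b_j\lesssim x+r\qquad\text{for }1\le j\le e.\tag{21}$$

The quotient $w=a_0/a_e$ satisfies
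$$w\asymp\frac{(x+\gamma)^{d+e}}{\eta\,(x+X)^d}=r^e\,\frac{(1+x/\gamma)^{d+e}}{(1+x/X)^d}.$$
Using $\gamma\le X$ and $\eta\ge1$, we deduce
$$w\asymp r^e\quad\text{for }x\le\gamma,\qquad\qquad r^e\lesssim w\lesssim x^e\quad\text{for }x\ge\gamma.$$
If $e=1$, then $b_1=w$ and (21) follows. If $e=2$, then (20) gives
$$b_1\asymp\min\left\{\frac wr,\ x+\gamma\right\},\qquad b_2\asymp r+\frac w{x+\gamma}.$$
Since $r\le\gamma$, both ratios are $\asymp r$ for $x\le\gamma$. For $x\ge\gamma$, they satisfy $r\lesssim b_j\lesssim x$. This proves (21).

Thus (18) holds with a constant $K\lesssim1$ independent of $x$. The weights of Lemma 4.2 change neither $a_0$ nor the degrees. Lemma 4.1 realizes the weighted polynomial by a matrix $D$, and $C=D^{-1}$ satisfies (16). ∎

We can now assemble the blocks.

**Proof (Theorem 2.2).** The upper bound on $r_p$ follows from Theorem 2.1, since $g_m\le\omega\delta$. By Section IV.A, it remains to split $g_1,\dots,g_N$ into lists that all admit the rate $\min\{\sqrt\delta,\delta^\alpha\gamma^{1-\alpha}\}$.

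We call $g_1,\dots,g_m$ the small gaps and the next $q=k-m$ the large gaps, and we put $d=m-p$. We first pair $\min(m,p)$ small gaps with auxiliary numbers. Each pair admits the rate $\sqrt\delta$, by Proposition 4.1 with $e=0$ and with $1$ in place of $\gamma$. The remaining numbers are treated as follows.

- If $d\le0$, they are all $\gtrsim\gamma$, and we leave each of them alone.
- If $d>q$, we also leave each of them alone, which gives the rate $\delta$.
- If $0<d=q$, they form one block with $e=0$, which gives the rate $\sqrt{\delta\gamma}$.

Finally, let $0<d<q$, with $\nu$ as in (5). We use $\lfloor(q-d)/2\rfloor$ blocks with $e=2$, each containing at most $\nu$ small gaps. If $q-d$ is odd, we add one block with $e=1$, containing at most $\lfloor\nu/2\rfloor$ small gaps. The total capacity is $\lfloor(q-d)\nu/2\rfloor\ge d$, so that all the remaining small gaps can be placed.

A block with $d'$ small gaps receives $d'+e$ large gaps, which uses exactly the $q$ large gaps. If $d'=0$, its elements are left alone and admit the rate $\gamma$. Otherwise, Proposition 4.1 applies, and $2d'\le e\nu$ gives
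$$\frac{d'}{2d'+e}\le\frac\nu{2\nu+2}=\alpha .$$
Since $\delta\le\gamma$, every block admits the required rate. ∎

**Remark 4.1.** The block with $d=1$ and $e=0$ is a coupling of heavy ball type [4]. If $p\ge k$, every gap can be paired with an auxiliary number, and we recover the classical order $r_p\asymp\sqrt{\delta/L}$. If $p<k$, then (6) with $m=k$ gives $r_p\lesssim\gamma/L$. For fixed gaps, $k$ auxiliary vectors are thus necessary to avoid a cost linear in $L$.

## V. EXAMPLES

The examples below are exact consequences of the preceding sections, not numerical simulations.

### A. Three Eigenvectors

Let $k=3$ and $p=0$, with gaps $\delta,1,2$, where $\delta=3\varepsilon^3/2$ and $0<\varepsilon\le1/2$. Writing $z=\sigma+\varepsilon$, we take
$$P=z^3+(3x+2\varepsilon)z^2+\left(3x^2+\frac x\varepsilon\right)z+x^3+(3+\delta-3\varepsilon)x^2+(1+3\delta-3\varepsilon^2)x .$$
At $\sigma=0$, this equals $(x+\delta)(x+1)(x+2)$. Lemma 4.1 therefore provides a $3\times3$ matrix $C$ for the flow (15).

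For $x>0$, the coefficients in $z$ are positive. The product of the two middle ones is at least $9x^3+6x^2+2x$, while the last one is at most $x^3+3x^2+x$. The Routh-Hurwitz criterion and continuity give $\operatorname{Re}\sigma\le-\varepsilon$ for all $x\ge0$.

The decay exponent in continuous time is thus $(2\delta/3)^{1/3}$ instead of $\delta$. For $\delta=1.5\times10^{-6}$, it equals $10^{-2}$. If $L\ge1/\varepsilon$, all roots are $O(L)$ for $x\le L$, so that the eigenvalues of the linearized flow have the same maximal order as for the triangular flow.

### B. A Clustered Spectrum

The first test matrix of [2] has clusters of five eigenvalues. For $6\le k\le9$, there are $q=5$ large gaps and $m=k-5$ small ones. When the clusters are shrunk by a common factor, Theorem 2.2 applies with a fixed $\omega$ and gives the exponents of Table I. The gradient and triangular flows have exponent $1$ in all these cases.

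**TABLE I.** The exponent $\alpha$ in (7) with five large gaps.

| | $k=6$ | $k=7$ | $k=8$ | $k=9$ |
|---|---|---|---|---|
| $p=0$ | $1/4$ | $1/3$ | $3/8$ | $4/9$ |
| $p=1$ | $0$ | $1/4$ | $1/3$ | $3/8$ |
| $p=2$ | $0$ | $0$ | $1/4$ | $1/3$ |

The case of two small gaps and $p=0$ shows the quantization. Four large gaps already give $\alpha=1/3$. A fifth one leaves the exponent unchanged, although the geometric mean of the seven gaps would suggest $2/7$. A sixth one lowers it to $1/4$, and further ones have no effect on it.

### C. Exact Preconditioning

Suppose that the metric is given by a positive definite matrix $A=B+cI$, as for $B=-\Delta_h$ and $A=I-\Delta_h$. The $H^1$ gradient flow of [2] then reads
$$\frac{dV}{dt}=-V+A^{-1}V\,(V^tA^{-1}V)^{-1}.$$
This is a flow (1) for the matrix $-A^{-1}$. Theorems 2.1 and 2.2 therefore also apply to the flows built from $Z$ and $A^{-1}Z$, provided that the gaps, the width $L$ and the hypotheses refer to the spectrum of $-A^{-1}$.

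## VI. CONCLUSION

We have determined how far the local rate of the triangular flow can be improved by autonomous flows with limited storage and a constant explicit step, for simple wanted eigenvalues in two clusters. Without auxiliary vectors, the dependence on the smallest gap can be improved from $\delta$ to $\delta^{1/4}$ when there are at least three large gaps for each small one, and no such flow does better than $K\delta^{1/4}\gamma^{3/4}/L$.

The results are asymptotic and the constants depend on $k$. The optimal flows use the wanted eigenvalues in their coefficients, and we give no bound on their transient growth or on the size of their basin of attraction. The exact order for three or more scales of gaps remains open, as do the extensions to inexact preconditioners and to the Hartree-Fock functional.

## References

1. U. Helmke and J. B. Moore, Optimization and dynamical systems, Springer, London, 1994.
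2. F. Alouges and C. Audouze, Preconditioned gradient flows for nonlinear eigenvalue problems and application to the Hartree-Fock functional, Numer Methods Partial Differential Eq 25 (2009), 380–400.
3. W. Gao, Y. Li, and B. Lu, Triangularized orthogonalization-free method for solving extreme eigenvalue problems, arXiv:2005.12161.
4. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput Math Math Phys 4 (1964), 1–17.
5. C. De Sa, B. He, I. Mitliagkas, C. Ré, and P. Xu, Accelerated stochastic power iteration, arXiv:1707.02670.
6. F. Alimisis, S. Vary, and B. Vandereycken, A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem, arXiv:2406.18433.
7. M. Simchowitz, A. El Alaoui, and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proceedings of the 50th ACM Symposium on Theory of Computing, 2018.
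8. V. Ugrinovskii, I. R. Petersen, and I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, Automatica 155 (2023), 111129.
9. Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, On lower and upper bounds in smooth and strongly convex optimization, J Mach Learn Res 17 (2016).
10. C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, Accelerating Gaussian diffusions, Ann Appl Probab 3 (1993), 897–913.
11. T. Lelièvre, F. Nier, and G. A. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, J Stat Phys 152 (2013), 237–274.
12. F. Futami, T. Iwata, N. Ueda, and I. Yamane, Skew-symmetrically perturbed gradient flow for convex optimization, Proc Mach Learn Res 157 (2021).
13. W. R. Evans, Control system synthesis by root locus method, Trans AIEE 69 (1950), 66–69.
14. D. E. Speyer, Horn's problem, Vinnikov curves, and the hive cone, Duke Math J 127 (2005), 395–427.
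15. J. Bochnak, M. Coste, and M.-F. Roy, Real algebraic geometry, Springer, Berlin, 1998.
16. L. van den Dries, Tame topology and o-minimal structures, Cambridge University Press, Cambridge, 1998.
17. A. C. Dixon, Note on the reduction of a ternary quantic to a symmetrical determinant, Proc Cambridge Philos Soc 11 (1902), 350–351.
18. B. Plestenjak, Minimal determinantal representations of bivariate polynomials, Linear Algebra Appl 532 (2017), 550–569.
19. D. K. Dimitrov and J. M. Peña, Almost strict total positivity and a class of Hurwitz polynomials, J Approx Theory 132 (2005), 212–223.
20. O. M. Katkova and A. M. Vishnyakova, A sufficient condition for a polynomial to be stable, J Math Anal Appl 347 (2008), 81–89.
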